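# The leading constant of linear ℓ₀-samplers with negligible failure probability

Claude

*Autonomous unpublished manuscript*

**Abstract** An ℓ₀-sampler finds a non-zero coordinate of a vector from a linear sketch of it. For dimension $n$ and failure probability $\delta$, the optimal size is known to be of order $\Phi=\log_2(1/\delta)\ln^2(n/\ln(1/\delta))$ bits. We study the leading constant, when random bits are free and the entries are signed integers bounded by $u=n^{o(1)}$. If $\delta=n^{-\omega(1)}$, $\ln(1/\delta)\le n^{1-\Omega(1)}$ and $u\to\infty$, we show that the optimal size of a linear sketch is $(1+o(1))\Phi$. It is attained by the standard process of sampling, recovery and selection. The assumption on $\delta$ cannot be dropped: when $\delta\to0$ and $\delta=n^{-o(1)}$, the constant lies between $0.303$ and $0.432$.

**Keywords** Sampling · Linear sketches · Sparse recovery · Lower bounds

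## 1 Introduction

Sketches that sample from the support of a changing vector are used throughout graph, geometric and database algorithms. Cormode and Firmani [3] observed that the known constructions [4, 5, 8] share three steps. They subsample the coordinates at several rates, keep a sparse recovery structure for each subsample, and select an item from a structure that can be decoded. Their paper ends by asking whether space can be saved, through better parameters or through a different approach.

Kapralov et al. [9] later showed that at most a constant factor can be saved. This does not separate the competing designs, which have the same asymptotic cost. One design keeps a few large recovery structures, and another keeps many 1-sparse ones. In the experiments of [3], the second needed less space for a given failure rate. Which is better, and can any other sketch beat both?

In this work we answer this question for negligible $\delta$, meaning $\delta=n^{-\omega(1)}$. We assume that random bits are free, that the weight bound satisfies $u\to\infty$ and $u=n^{o(1)}$, and that $\ln(1/\delta)\le n^{1-\Omega(1)}$. Large recovery structures on finely spaced levels are then optimal among all linear sketches, up to a factor $1+o(1)$. When $\delta$ tends to zero as $n^{-o(1)}$, the 1-sparse design achieves a constant that is smaller by a factor of more than $2.3$. In that range we prove it optimal within a factor $1.43$, but we do not determine the constant.

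**Outline** Section 1.1 defines the problem. Section 2 analyzes the two designs, and Sect. 3 proves the lower bounds. Section 4 collects the results and compares them with earlier work.

### 1.1 The ℓ₀-sampling problem

We write $[-u,u]$ for a range of integers, $e_i$ for the unit vectors, and $N=\|a\|_0$.

**Definition 1** A *sampler* is a random triple consisting of a finite abelian group $G$, a homomorphism $\sigma:\mathbb Z^n\to G$, and a map $\mathrm{out}:G\to[n]\cup\{\texttt{FAIL}\}$. We require
$$\Pr[\mathrm{out}(\sigma(a))\in\operatorname{supp}a]\ge1-\delta\quad\text{for every non-zero }a\in[-u,u]^n .$$
Its *size* is the largest value of $\log_2|G|$. It is *uniform* if it also reports a weight, and returns each pair $(i,a_i)$ with $a_i\ne0$ with probability $1/N\pm\delta$.

Our upper bounds give uniform samplers, while our lower bounds do not assume uniformity. We call the random choice of the triple the *seed*. Neither the seed nor the decoding time is charged.

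Put $T=\ln(1/\delta)$. In the proofs we measure size in nats, as $B=\max\ln|G|$. Thus $\Phi$ bits are $T\ln^2(n/T)$ nats. Throughout, $\epsilon=1/\kappa$ for a large fixed integer $\kappa$. We let $n\to\infty$ and then $\epsilon\to0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless they carry a subscript.

## 2 Two instances of the ℓ₀-sampling process

### 2.1 Sparse recovery

We use the following standard counting bound.

**Lemma 1** *Let $X\subseteq[n]$ be a possibly random set, and let $V$ be the expected number of $s$-sparse vectors in $[-u,u]^X$. There is a linear sketch of at most $\ln(4uV/\delta_r)$ nats which, with probability at least $1-\delta_r$, returns $a|_X$ if it is $s$-sparse and otherwise reports that it is not.*

*Proof* Take a prime $2u<Q\le4u$ and the least $r$ with $Q^r\ge V/\delta_r$. Apply a uniformly random linear map $\mathbb F_Q^X\to\mathbb F_Q^r$, and search for an $s$-sparse vector in $[-u,u]^X$ with the observed image. Each candidate other than $a|_X$ matches with probability $Q^{-r}$. □

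In both samplers below we choose $\delta_r$ so that all structures are correct with probability at least $1-\delta/2$. The SELECTION step returns a uniformly random member of the set of recovered items. With perfect recovery, symmetry gives all items the same probability. To obtain a uniform sampler, it therefore suffices that with probability at least $1-\delta/2$ some structure is neither empty nor overloaded.

### 2.2 Large recovery structures

Define
$$g(\lambda)=\begin{cases}\lambda&0<\lambda\le1/e,\\ \lambda-1-\ln\lambda&1/e\le\lambda\le1,\\0&\lambda\ge1.\end{cases}$$
Direct integration gives $\int_0^\infty g(\lambda)\,d\lambda/\lambda=1/2$. Since $g$ is bounded and unimodal, for every $\lambda>0$ we have
$$\epsilon\sum_{j\in\mathbb Z}g(\lambda e^{\epsilon j})=\tfrac12+O(\epsilon).\tag{1}$$

**Lemma 2** *If $T=\omega(\ln n)$, $T\le n^{1-\Omega(1)}$ and $u=n^{o(1)}$, there is a uniform sampler of size $(1+o(1))\Phi$.*

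*Proof* Let $s=\lceil2\epsilon(1+C\epsilon)T\rceil$ for a large constant $C$.

1. SAMPLING. Permute the coordinates at random. Take disjoint blocks of sizes $n_j=\lceil\epsilon se^{\epsilon j}\rceil$, for all $j\ge0$ with $se^{\epsilon j}\le n/4$. These sizes sum to at most $n$.
2. RECOVERY. Keep a structure of capacity $s$ for each block, and one of capacity $8\kappa s$ for the whole vector.

The last structure handles $N\le8\kappa s$. For larger $N$, the permuted support is a uniformly random $N$-set. Replace it by a set that contains each coordinate independently with probability $p=N/n$. This set has size $N$ with probability at least $1/(n+1)$, so we lose at most a factor $n+1$ in the failure probability.

Let $\lambda_j=pn_j/s$. Block $j$ is empty with probability at most $e^{-s\lambda_j}$. If $\lambda_j\le1$, the Chernoff bound shows that it is overloaded with probability at most $e^{-s(\lambda_j-1-\ln\lambda_j)}$. So it fails with probability at most $2e^{-sg(\lambda_j)}$.

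Up to factors $1+o(1)$, the $\lambda_j$ form a geometric progression that starts below $2\epsilon$ and ends above $1$. The blocks are independent. By (1), those with $\lambda_j\in[2\epsilon,1]$ bound the failure probability by
$$(n+1)\,2^{O_\epsilon(1)}\exp\bigl(-s\kappa(\tfrac12-O(\epsilon))\bigr)\le\delta/2 .$$

By Lemma 1, block $j$ takes $s\max\{0,\ln(n_j/s)\}+O(T\ln(4u))$ nats. The total size is therefore
$$\tfrac12s\kappa\ln^2(n/s)+O_\epsilon(T\ln n\ln(4u))=(1+O(\epsilon))\,T\ln^2(n/T).\qquad\square$$

### 2.3 Repeated 1-sparse recovery

Let
$$\gamma=\int_0^\infty-\ln(1-\lambda e^{-\lambda})\,\frac{d\lambda}{\lambda}=\sum_{k\ge1}\frac{k!}{k^{k+2}}=1.157\ldots$$

**Lemma 3** *If $T\to\infty$, $T=o(\ln n)$ and $u=n^{o(1)}$, there is a uniform sampler of size $(\frac1{2\gamma}+o(1))\Phi$.*

*Proof* Let $c=(1+C\epsilon)T/\gamma$. For each $j\ge1$ with $\pi_j=e^{-j/c}\ge\epsilon/n$, independently sample every coordinate with probability $\pi_j$, and keep a 1-sparse structure for the sample. Also keep a structure of capacity $\kappa^3$ for the whole vector.

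Suppose that $N>\kappa^3$. If $\lambda=N\pi_j\in[\epsilon,1/\epsilon]$, sample $j$ holds exactly one item with probability at least $(1-O(\epsilon))\lambda e^{-\lambda}$. All samples therefore fail with probability at most $e^{-c(\gamma-O(\epsilon))}\le\delta/2$.

As $T=o(\ln n)$, structure $j$ takes $\max\{0,\ln(n\pi_j)\}+o(\ln n)$ nats. These sizes sum to $(1+o(1))\frac c2\ln^2n$. □

## 3 Lower bounds

### 3.1 Drawing many items from one sketch

We identify subsets of $[n]$ with 0/1 vectors. Let $\mu_p$ be the law of a set containing each coordinate independently with probability $p$. For a law $\nu$, let $\nu^{(\rho)}$ be the law obtained by *thinning*, that is, by keeping each element independently with probability $\rho$.

Kapralov et al. [9] thin the input between queries to limit the effect of adaptivity. We need an explicit form of this idea.

**Lemma 4** *Let $v^0\sim\nu$. Obtain $v^{j+1}$ from $v^j$ by removing at most one element, chosen by any rule depending on the past, and then thinning with parameter $\rho<1$ using fresh coins. For every family $E$ of sets,*
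$$\Pr[v^j\in E]\le\nu^{(\rho^j)}(E)\prod_{r=1}^j(1-\rho^r)^{-1}.$$

*Proof* Thinning with parameter $\rho^r$ discards a given element with probability $1-\rho^r$. Hence omitting a removal that precedes such a thinning multiplies the probability of each outcome by at least $1-\rho^r$. Omit the removals from last to first, merging consecutive thinnings. □

**Lemma 5** *If $T\to\infty$ and $T=o(n)$, every sampler has size at least $(3/\pi^2-o(1))\Phi$.*

*Proof* Let $c=6(1-\epsilon)T/\pi^2$, $\rho=e^{-1/c}$ and $p_j=\rho^j/2$. Run the process of Lemma 4 from $\mu_{1/2}$ for as long as $p_j\ge T/n$. Step $j$ *succeeds* if the sampler's answer on $v^j$ lies in $v^j$, and we then remove that answer. We have
$$\sum_{r\ge1}-\ln(1-\rho^r)\le c\int_0^\infty-\ln(1-e^{-x})\,dx=(1-\epsilon)T .$$
Averaging Lemma 4 over seeds, step $j$ fails with probability at most $e^{(1-\epsilon)T}(\delta+e^{-np_j})=o(1)$.

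Now fix a seed and a value $\xi\in G$. Run the same process as though the initial sketch were $\xi$: each answer is computed from $\xi$ minus the sketch of the elements removed or discarded so far. Given the history of discards and successes, a coordinate that has been neither named nor discarded is present with probability $p_j/(\frac12+p_j)\le2p_j$. Every other coordinate is absent. Hence
$$M_\xi=\prod_j\Bigl(\frac12+\frac{\mathbf 1[\text{step $j$ succeeds}]}{4p_j}\Bigr)$$
has expectation at most $1$. Summing over $\xi$ gives $\mathbf E[M_{\sigma(v^0)}]\le e^B$, and this remains true after averaging over seeds. By Jensen's inequality,
$$B\ge\sum_j\bigl((1-o(1))\,j/c-\ln2\bigr)=(1-o(1))\tfrac c2\ln^2(n/T).\qquad\square$$

### 3.2 Testing a single coordinate

The sampler of Sect. 2.2 fails when its small blocks are empty and the others are overloaded. We will find the same event in an arbitrary sketch. We assign each coordinate a density at which it is overloaded, and show that these densities must be paid for in space.

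For the rest of Sect. 3, assume that $T=\omega(\ln n)$, $T\le n^{1-2\epsilon}$ and $u\to\infty$. We may also assume that $B\le T\ln^2n$, since otherwise the desired bound holds. Set
$$D=\kappa^8,\quad d=2D,\quad t_0=1-2\epsilon,\quad t_1=1-\epsilon,\quad k=\lfloor\epsilon^3T\rfloor,\quad\rho=t_1^{1/k}.$$
Let $\theta_0=0$ and $\theta_l=(2T/n)e^{\epsilon(l-1)}$ for $l\ge1$. Let $m=O(\kappa\ln n)$ be the last index with $\theta_m\le n^{-\epsilon}$.

**Fixing the seed** Call a set $z$ *bad* if $|z|\le d$, or if the sampler fails to return a non-zero coordinate of some $a\in[-d-1,d+1]^n$ that differs from $z$ in at most $d$ places. There are $n^{O(d)}=e^{o(T)}$ such vectors $a$. Also, $\mu_p(|z|\le d)\le e^{-T+o(T)}$ for $T/n\le p\le1/2$. So for such $p$, the average of $\mu_p(\text{bad})$ over seeds is at most $e^{-T+o(T)}$. By Markov's inequality and a union bound, we can fix a seed for which
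$$\mu_{\rho^j\theta_l}(\text{bad})\le e^{-T+o(T)}\qquad(0\le j<k,\ 1\le l\le m).\tag{2}$$
Write $\sigma_i=\sigma(e_i)$.

**Random inputs** For $l\in[m]$ put $\omega_l=m(\theta_l-\theta_{l-1})$, so that $1/n\le\omega_l\le m\theta_l\le n^{-\epsilon/2}$. Independently for each $i$, draw a uniform *label* $x_i\in[m]$, a uniform *mark* $y_i\in[0,1]$, and a bit $b_i$ that is $1$ with probability $\omega_{x_i}$.

Given *heights* $h\in\{0,\dots,m\}^n$ and $t\in[0,1]$, call $i$ *active* if $x_i\le h_i$ and $y_i\le t$. Let $z(h,t)$ be the set of active coordinates with $b_i=1$. It contains the coordinates independently, with probabilities $t\theta_{h_i}$.

**Definition 2** In the *testing problem* for $i$ at $(h,t)$, let
$$S=\sum_{j\ne i}\bigl(z(h,t)_j+w_j\bigr)\sigma_j,$$
where $w_i=0$ and the other $w_j$ are independent integers with $\Pr[w_j=r]\propto n^{-2|r|}$. An observer sees the labels and marks of all $j\ne i$, together with either $S$ or $S+\sigma_i$. Denote the two laws by $P_0$ and $P_1$, respectively.

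Coordinate $i$ is *identifiable at $h$* if, at $(h,t_0)$, some randomized test has $P_1(\text{accept})\ge1-\epsilon$ and $P_0(\text{accept})\le1/n$. Also at $(h,t_0)$, define the relative entropy
$$K_i(h,\omega)=\mathrm{KL}\bigl(P_1\,\|\,\omega P_1+(1-\omega)P_0\bigr)\le\ln(1/\omega).$$

The testing problem does not depend on $h_i$. The observer can simulate larger values of $h$ and $t$ by drawing the bits of the newly active coordinates. So raising the heights cannot make $i$ identifiable, and cannot increase $K_i$. We call this property *monotonicity*.

A union bound and the estimate $\mathbf E[n^{\|w\|_1/2}]\le2$ give
$$\Pr[w\ne0]\le2/n,\qquad\Pr[\|w\|_1>d]\le2n^{-D-1/2}.\tag{3}$$

Let $F(h)\in[0,B]$ be the entropy of $\sigma(z(h,t_0))$ given all labels and marks.

**Lemma 6** *Raising $h_i$ from $l-1$ to $l$ increases $F$ by at least $t_0(\theta_l-\theta_{l-1})K_i(h,\omega_l)$. If $i$ is identifiable at $h$, then $K_i(h,\omega_l)\ge(1-2\epsilon)\ln(1/\theta_l)$.*

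*Proof* Coordinate $i$ becomes active with probability $t_0/m$. In that case the entropy grows by the conditional mutual information between $b_i$ and the sketch. Adding $\sigma(w)$ can only reduce this information, and afterwards it is at least $\omega_lK_i(h,\omega_l)$. This proves the first claim.

An identifying test accepts with probability at most $2\omega_l$ under the mixture. Data processing gives $K_i\ge(1-\epsilon)\ln(1/(2\omega_l))-\ln2$. The second claim follows because $\omega_l\le m\theta_l$ and $\theta_l\le n^{-\epsilon}$. □

### 3.3 Overload densities

**Lemma 7** *There is $q\in\{1,\dots,m+1\}^n$ with the following properties, where $A_l=\{i:q_i\le l\}$.*

(a) *For $l\le m$, no $i\in A_l$ is identifiable at the heights equal to $q$ on $A_l$ and zero elsewhere.*

(b) $\displaystyle W:=\sum_{i:\,q_i\ge2}\theta_{q_i}\ln(1/\theta_{q_i})\le(1+O(\epsilon))B.$

*Proof* Start with $A_0=\emptyset$. In round $l=1,\dots,m$, set the heights to $q$ on $A_{l-1}$ and to $l$ elsewhere. While some coordinate of positive height is identifiable, remove it by setting its height to zero. By induction and monotonicity, no member of $A_{l-1}$ is removed. Let $A_l$ be the set that remains, and put $q_i=l$ on $A_l\setminus A_{l-1}$. Finally, put $q_i=m+1$ outside $A_m$. This gives (a).

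For (b), start from zero heights and raise each coordinate in turn to $q_i-1$. Take the coordinates in increasing order of $q_i$. Among those with $q_i=l+1$, use the reverse of their order of removal in round $l$. When $i$ is raised, the heights are at most those at which it was removed, so it is identifiable. If $q_i\ge2$, Lemma 6 shows that $F$ grows by at least $t_0(1-2\epsilon)e^{-\epsilon}\theta_{q_i}\ln(1/\theta_{q_i})$. The total growth is at most $B$. □

For each *level* $l$ with $\kappa<l\le m$, define
$$p_l=\theta_{l-\kappa}=\theta_l/e,\qquad h^l_i=\begin{cases}\max\{q_i,l-\kappa\}&i\in A_l,\\0&i\notin A_l,\end{cases}\qquad C_l=\sum_i\theta_{q_i}\,g(p_l/\theta_{q_i}).$$
Relative to $\mu_{p_l}$, the heights $h^l$ empty the coordinates outside $A_l$ and overload the rest. The quantity $C_l$ measures how unlikely this is. Indeed, with $r_i=\theta_{h^l_i}/p_l\in[0,e]$, the three cases in the definition of $g$ give
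$$C_l=p_l\sum_i(r_i\ln r_i-r_i+1).\tag{4}$$
Call level $l$ *cheap* if $C_l\le(1-4\epsilon)T$.

### 3.4 Few levels are cheap

At a cheap level the sampler must still work, so it supplies very reliable tests for the overloaded coordinates.

**Lemma 8** *Let $l$ be cheap and $h=h^l$. Each $i\in A_l$ has a test at $(h,t_1)$ with $P_0(\mathrm{accept})\le n^{-D}$, such that the numbers $\beta_i=P_1(\mathrm{accept}\mid w=0)$ satisfy $\sum_{i\in A_l}\theta_{h_i}\beta_i\ge k/2$.*

*Proof* Write $z^j=z(h,\rho^j)$. Fix $j<k$, let $\nu$ be the law of $z^j$, and put $p=\rho^jp_l$. A coordinate with $r_i=r$ contributes to $\mathbf E_{\mu_p}[(\nu/\mu_p)^{1+\epsilon}]$ the factor
$$pr^{1+\epsilon}+(1-p)\Bigl(\frac{1-rp}{1-p}\Bigr)^{1+\epsilon}\le1+\epsilon(1+3\epsilon)\,p\,(r\ln r-r+1).$$
To check the inequality, note that both sides have value $1$ and derivative $0$ at $r=1$. Then compare second derivatives on $(0,e]$, using $p=o(1)$. By Hölder's inequality, (2) and (4),
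$$\nu(\text{bad})\le\exp\Bigl(\tfrac{\epsilon}{1+\epsilon}\bigl((1+3\epsilon)C_l-T+o(T)\bigr)\Bigr)\le e^{-\epsilon^2T/2}.\tag{5}$$

Consider an observer who knows the labels, the marks and $\sigma(z^k+w)$. The observer draws the bits of the coordinates with marks above $t_1$, and so obtains every $\sigma(z^j+w)$. Starting from $L=\emptyset$, for $j=0,\dots,k-1$ the observer forms the sketch of
$$a^j=z^j+w-\sum_{i\in L:\ y_i\le\rho^j}e_i$$
and adds the sampler's answer, if there is one, to $L$.

Fix $w$ with $\|w\|_1\le d$. Let $v^j=z^j\setminus L$, with $L$ taken just before query $j$. Given the past, the marks thin $v^j$ independently, so Lemma 4 applies. Since $1-\rho^r\ge\epsilon r/(2k)$ for $r\le k$, the product in that lemma is at most $(2e/\epsilon)^k\le e^{\epsilon^2T/4}$. By (5),
$$\Pr[\text{some }v^j\text{ with }j<k\text{ is bad}]\le ke^{-\epsilon^2T/4}=n^{-\omega(1)}.\tag{6}$$

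Suppose that none is bad. Inductively, $a^j$ agrees with $v^j$ outside $\operatorname{supp}w$, and its entries lie in $[-d-1,d+1]$. So answer $j$ is correct, and lies in $v^j\cup\operatorname{supp}w$. This maintains the induction.

The test for $i$ sets $x_i=1$ and $y_i=0$, runs this procedure, and accepts if $i\in L$ at the end. Under $P_0$, the run is distributed as above conditioned on $x_i=1$, $y_i\le t_1$ and $b_i=0$. This event has probability at least $1/(4m)$. When $\|w\|_1\le d$, acceptance requires a bad $v^j$. So (3) and (6) give $P_0(\text{accept})\le n^{-D}$.

Under $P_1$ with $w=0$, the run is distributed as above conditioned on $i\in z^k$. Hence $\sum_it_1\theta_{h_i}\beta_i=\mathbf E|L\cap z^k|$ in the unconditioned run with $w=0$. Each query finds a new element of $z^j$ with probability $1-o(1)$, and that element survives to $z^k$ with conditional probability at least $t_1$. The expectation is therefore at least $t_1k/2$. □

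Next we show that a coordinate which has such a test, but is not identifiable, must carry a disproportionate amount of information. We use the Efron–Stein inequality [2, Theorem 3.1]: if $Z$ is a square-integrable function of independent variables, and $Z_j$ does not depend on the $j$th variable, then $\operatorname{Var}Z\le\sum_j\mathbf E(Z-Z_j)^2$.

**Lemma 9** *Suppose that $i$ is not identifiable at $h$, and has a test at $(h,t_1)$ with $P_0(\mathrm{accept})\le n^{-D}$ and $P_1(\mathrm{accept}\mid w=0)=\beta$. Then for $0<\omega\le n^{-\epsilon/2}$,*
$$\beta\le2n^{-D/2}+O\Bigl(\frac{K_i(h,\omega)}{\epsilon^3D\ln n}\Bigr).$$

*Proof* Fix $t\in[t_0,t_1]$, and let $f$ be the probability mass function of $S$ given the labels and marks. It is positive on the subgroup generated by the $\sigma_j$ with $j\ne i$. This subgroup contains $\sigma_i$, as otherwise $i$ would be identifiable. We work under $P_1$, where the likelihood ratio $P_0/P_1$ is
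$$R=f(S+\sigma_i)/f(S),\qquad\mathbf ER=1 .$$
Put $\alpha=4/(D\ln n)$, $\Psi(t)=\mathbf ER^\alpha\le1$ and $Z=R^{\alpha/2}$.

*Upper bound on the variance.* Define $R_j$ in the same way as $R$, but with the term $z(h,t)_j\sigma_j$ omitted from $S$. It does not depend on $(x_j,y_j,b_j)$. By Bayes' rule, its conditional mean given the observation is $R$.

Because of the term $w_j\sigma_j$, a shift by $\pm\sigma_j$ changes the mass function of the reduced sum by a factor of at most $n^2$. Since $f$ is a mixture of that mass function and its shift by $\sigma_j$, the variable $\Delta_j=\ln(R_j/R)$ satisfies $|\Delta_j|\le\Lambda:=4\ln n$.

If each coordinate is given its own parameter $t$, then $\Psi$ is multilinear in these parameters. Together with the conditional mean above, this gives
$$t\Psi'(t)=\sum_j\mathbf E[R^\alpha-R_j^\alpha]=\sum_j\mathbf E[R^\alpha\varphi(\Delta_j)],\qquad\varphi(x)=1-e^{\alpha x}+\alpha(e^x-1).$$
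For $|x|\le\Lambda$ we have $\alpha|x|\le1$. The derivative $\varphi'(x)=\alpha e^{\alpha x}(e^{(1-\alpha)x}-1)$ has the sign of $x$, and absolute value at least $\alpha|x|/(e(2+\Lambda))$. Hence $\varphi(x)\ge\alpha x^2/(11\Lambda)$.

Also, $(Z-R_j^{\alpha/2})^2\le R^\alpha\alpha^2\Delta_j^2$. Apply Efron–Stein to the triples $(x_j,y_j,b_j)$, conditionally on $w=0$. This event has probability at least $1/2$, so
$$\operatorname{Var}(Z\mid w=0)\le22\,\alpha\Lambda\,\Psi'(t)=O(\Psi'(t)/D).\tag{7}$$

*Lower bound on the variance.* The event $R\le1/n$ has $P_0$-probability at most $1/n$. As $i$ is not identifiable, monotonicity and (3) give $P_1(R>1/n\mid w=0)\ge\epsilon/2$. When $R>1/n$, we have $Z\ge e^{-2/D}\ge0.9$.

The given test can be simulated at $t$, and
$$P_1(\text{accept},\,R>n^{-D/2})\le n^{D/2}P_0(\text{accept})\le n^{-D/2}.$$
So $P_1(R\le n^{-D/2}\mid w=0)\ge\beta-2n^{-D/2}$. On this event $Z\le1/e<0.4$. The conditional variance is therefore at least $\frac\epsilon8(\beta-2n^{-D/2})$. Integrating (7) over $[t_0,t_1]$ gives
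$$\beta-2n^{-D/2}\le O\bigl((1-\Psi(t_0))/(\epsilon^2D)\bigr).\tag{8}$$

*Comparison with $K_i$.* Take $t=t_0$. Let $\chi(x)=x-1-\ln x$ and $\tilde R=\omega+(1-\omega)R$. Then
$$K_i(h,\omega)=\mathbf E\chi(\tilde R),\qquad1-\Psi(t_0)=\mathbf E[1-R^\alpha+\alpha(R-1)].$$
For $R\ge\omega$, the bracket is at most $\alpha\chi(R)\le16\alpha\chi(\tilde R)$. The last step follows by comparing second derivatives in $R$, using $\tilde R\le2R$. For $R<\omega$, the bracket is at most $1$, whereas $\chi(\tilde R)\ge\chi(2\omega)\ge\frac\epsilon4\ln n$. Hence $1-\Psi(t_0)=O(K_i(h,\omega)/(\epsilon\ln n))$, and (8) gives the result. □

**Lemma 10** *The number of cheap levels $l\ge\kappa+2$ is $O(\ln n)$, with a constant independent of $\epsilon$.*

*Proof* Let $I_l=\sum_{i\in A_l}\theta_{h_i^l}K_i(h^l,\omega_{l-\kappa})$. By Lemmas 8 and 9, a cheap level has $I_l=\Omega(\epsilon^6DT\ln n)$. We bound $\sum_{l\ge\kappa+2}I_l$ in two parts.

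First take the terms with $q_i<l-\kappa$. The vectors $h^l$ increase with $l$, and such a coordinate rises from $l-\kappa-1$ to $l-\kappa$ between $h^{l-1}$ and $h^l$. Make all the increases one unit at a time. By Lemma 6 and monotonicity, each of these terms is at most $O(1/\epsilon)$ times the corresponding increase of $F$. They therefore sum to $O(B/\epsilon)$.

The other terms have $2\le l-\kappa\le q_i\le l$, and each is at most $\theta_{q_i}\ln n=O(\theta_{q_i}\ln(1/\theta_{q_i})/\epsilon)$. A coordinate occurs in at most $\kappa+1$ of them. By Lemma 7(b), they sum to $O(B/\epsilon^2)$.

Since $B\le T\ln^2n$, there are $O(\ln n/(\epsilon^8D))=O(\ln n)$ cheap levels. □

### 3.5 Summing over the levels

**Lemma 11** *If $T=\omega(\ln n)$, $T\le n^{1-\Omega(1)}$ and $u\to\infty$, every sampler has size at least $(1-o(1))\Phi$.*

*Proof* Let $Y=\epsilon\sum_{l=\kappa+2}^mC_l\ln(1/p_l)$. The numbers $\ln(1/p_l)$ have spacing $\epsilon$, and range from $\epsilon\ln n+O(1)$ to $\ln(n/T)-O(1)$. Discarding the cheap levels, Lemma 10 gives
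$$Y\ge(1-4\epsilon)\,T\bigl(\tfrac12\ln^2(n/T)-O(\epsilon\ln^2n)\bigr).$$
Now exchange the order of summation. Coordinates with $q_i=1$ contribute nothing, so
$$Y\le\sum_{i:\,q_i\ge2}\theta_{q_i}\;\epsilon\sum_{j\ge0}g(e^{-\epsilon j})\bigl(\ln(1/\theta_{q_i})+\epsilon j\bigr)\le\bigl(\tfrac12+O(\epsilon)\bigr)W .$$
Here we used (1), the bound $\epsilon\sum_j\epsilon j\,g(e^{-\epsilon j})=O(1)$, and $\ln(1/\theta_{q_i})\to\infty$.

By Lemma 7(b), $B\ge T\ln^2(n/T)-O(\epsilon T\ln^2n)$. As $\ln(n/T)$ is at least a fixed positive multiple of $\ln n$, letting $\epsilon\to0$ proves the lemma. □

## 4 Main result

Combining Lemmas 2 and 11, and Lemmas 3 and 5, we obtain:

**Theorem 1** *Let $u=n^{o(1)}$, and let $b$ be the least size in bits of a sampler in the sense of Definition 1.*

(a) *If $\delta=n^{-\omega(1)}$, $\ln(1/\delta)\le n^{1-\Omega(1)}$ and $u\to\infty$, then*
$$b=(1+o(1))\,\log_2\frac1\delta\;\ln^2\frac{n}{\ln(1/\delta)}.$$

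(b) *If $\delta\to0$ and $\delta=n^{-o(1)}$, then*
$$\Bigl(\frac3{\pi^2}-o(1)\Bigr)\Phi\le b\le\Bigl(\frac1{2\gamma}+o(1)\Bigr)\Phi .$$

*Both statements also hold for uniform samplers.*

Part (a) also holds for $\mathbb F_2$-linear sketches that find a non-zero coordinate of a vector in $\mathbb F_2^n$. For the upper bound, work modulo $2$ in Lemma 1. For the lower bound, the guarantee of the sampler is used only in (2), and only on vectors that have an entry equal to $1$.

### 4.1 Streaming algorithms

**Corollary 1** *Suppose that a free random string selects a deterministic automaton with at most $2^b$ states. Suppose that it returns a non-zero coordinate with probability at least $1-\delta$ on every stream of updates $\pm e_i$, of any length, whose sum is a non-zero vector in $[-u,u]^n$. Under the assumptions of Theorem 1(a), $b\ge(1-o(1))\Phi$.*

*Proof* We use the reduction to linear sketches of Ganguly [7] and Li, Nguyen and Woodruff [12], and check that it loses no space.

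Let streams act on the disjoint union of the finitely many automata on $2^b$ states. Let $\mathcal S_a$ be the set of maps induced by streams with sum $a$. The finite monoid $\mathcal S_0$ has an idempotent $\eta$ for which $H=\eta\mathcal S_0\eta$ is a group, namely any idempotent of its minimal ideal.

Put $H_a=\eta\mathcal S_a\eta$. Since $H_aH_{a'}\subseteq H_{a+a'}$, every member of $H_a$ has an inverse in $H_{-a}$. So the $H_a$ are the cosets of the normal subgroup $H$ in the group $\bigcup_aH_a$.

For an automaton with initial state $v$, the sets $vH_a$ are equal or disjoint, and $\mathbb Z^n$ permutes them transitively. Hence $vH_a$ depends only on the image of $a$ in a quotient of $\mathbb Z^n$ of order at most $2^b$. Use this image as the sketch, and answer from a uniformly random state of $vH_a$, counting this choice as part of the seed. This simulates the algorithm on a random stream with sum $a$ that is independent of the random string. Lemma 11 now applies. □

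### 4.2 Comparison with previous results

**Space bounds** Jowhari et al. [8] gave a sampler of $O(\log^2n\log(1/\delta))$ bits and an $\Omega(\log^2n)$ lower bound. The closest result to ours is that of Kapralov et al. [9], who determined the order of growth $\Theta(\Phi)$. Their lower bound holds for general one-way protocols, but does not identify the constant. Related work seeks optimal sketch sizes for distinct counting [13] and for sparse recovery [10].

**Dyadic levels** The sampler of [3, 8] uses nested levels whose sizes halve. Implement it with a random permutation and Lemma 1, stopping at a level with at most $s$ coordinates. Apart from recovery errors, it fails only if an overloaded level is followed by an empty one. This has probability at most $2^{-s}$ per level. In the setting of Theorem 1(a), we can thus take $s=(1+o(1))\log_2(1/\delta)$, and the size is $(1+o(1))\Phi/(2\ln^22)$. With ideal components, the standard design is therefore within 4.1% of optimal.

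**Techniques** Besides the thinning of [9], our proof adapts several known ideas. Inputs that leave small sets empty and overload large ones appear in the radio broadcast lower bound of Alon et al. [1]. Lemma 7 is modelled on the lexicographically optimal base of a polymatroid [6]. Lemmas 9 and 10 play a bound on influences against the total growth of entropy, as in the analysis of Reed–Muller codes [11, 14].

## 5 Concluding remarks

Under the assumptions of Theorem 1(a), no linear sketch improves on sampling, recovery and selection, even by a constant factor. The 1-sparse design has a smaller constant when $\delta=n^{-o(1)}$ tends to zero, because checking that a structure holds a single item is then much cheaper than naming the item.

We conjecture that $1/(2\gamma)$ is the true constant in Theorem 1(b). The constant for $\delta=n^{-\Theta(1)}$ is also open. Lemma 11 uses both linearity and negative entries, so it does not settle the constant for one-way protocols or for non-negative vectors. Finally, our recovery step is an exhaustive search, and it would be useful to reach the same size with fast decoding.
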